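# A sharp coherence threshold for recovering the central subspace on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f^*(x)=h(Ux)$ be a multi-index polynomial of degree $\ell$ and rank $r$, observed on $\{-1,1\}^d$. Zhu, Davis, Drusvyatskiy and Fazel showed that the Average Gradient Outer Product (AGOP) of a kernel predictor recovers $\mathrm{row}(U)$ when $r$ is fixed and the coherence $\mu(U)$ is polynomially smaller than $d$. We determine exactly how much coherence can be tolerated: the threshold is $\mu(U)=d/(r\ell)$. At the threshold, no amount of data identifies the subspace. Below it, the values on the hypercube determine the gradients, with a stability constant independent of both $d$ and $r$. A semidefinite program recovers the subspace throughout this range from $\widetilde O(r^{\lfloor\ell/2\rfloor}d^{\lceil\ell/2\rceil})$ samples per iteration, even for $r$ proportional to $d$. In the same range, a projected Recursive Feature Machine (RFM) converges locally and quadratically to the minimax error. If $r\mu(U)/d$ is below a small constant and a low-degree component carries all relevant directions, it also converges from an isotropic start.

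## 1 Introduction

Gradient-based feature learning rests on the fact that the gradients of
$$f^*(x)=h(Ux),\qquad U\in\mathbb R^{r\times d},\quad UU^\top=I_r,$$
span the central subspace $\mathrm{row}(U)$. For discrete inputs this fact is hard to use, because the data record only values and the gradient depends on how those values are extended to $\mathbb R^d$. On the hypercube, adding a multiple of $x_i^2-1$ changes the gradients and leaves every label unchanged.

Zhu, Davis, Drusvyatskiy and Fazel [1] proved that the AGOP of kernel ridge regression (KRR) with $n=d^{p+\delta}$ samples approaches a matrix $M_{\le p}$. This is the AGOP of the *multilinear* extension of the degree-$p$ truncation of $f^*$. They deduced subspace recovery for fixed $r$ and $\mu(U)=O(d^{1/2+\delta/4-\gamma})$. They describe this condition as technical, and their experiments suggest that it can be weakened.

Some condition is needed for that estimator. Let $u,v$ be the normalized indicators of two disjoint sets of size $k\ge3$, and take $f^*=\langle u,x\rangle^2+\langle v,x\rangle/k$. Then
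$$M_{\le2}=4\big(uu^\top-\mathrm{Diag}(u_i^2)\big)^2+vv^\top/k^2 .$$
The first term has $k$ eigenvalues of size at least $4/k^2$, so the leading two-dimensional eigenspace is orthogonal to $v$. More data cannot repair this. We ask when such a failure is inherent in the data, and when further computation removes it.

**The threshold.** The relevant parameter is the leverage $r\mu(U)/d$, and its critical value is $1/\ell$. Our central estimate is
$$\mathbb E_x|\nabla f-\nabla g|^2\le C(\ell,\epsilon)\,\mathbb E_x(f-g)^2 ,$$
for polynomials of degree at most $\ell$ and leverage at most $(1-\epsilon)/\ell$, of any rank and in any dimension. Thus accurate prediction forces an accurate representation below the threshold. At the threshold, even perfect prediction does not.

**Contributions.**

1. We prove this estimate and its sharpness (Theorem 1), and find the corresponding threshold for larger alphabets (Theorem 2).
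2. We give a convex program that attains the threshold in time $d^{O(\ell)}$ for every rank, with no assumption on the low-degree components of the target (Theorem 3).
3. We show that iterating KRR and AGOP removes the bias caused by coherence and reaches the minimax rate (Section 4).

### 1.1 Notation

Fix $\ell\ge2$, and let $\mathcal P$ be the polynomials on $\mathbb R^d$ of degree at most $\ell$. They are **not** reduced modulo $x_i^2=1$.

We write $\mathbb E_x$ for the uniform average over $\mathbb H^d=\{-1,1\}^d$, and $\|\cdot\|$ for the associated $L_2$ norm of a scalar-, vector- or tensor-valued function. The Euclidean norm is $|\cdot|$. Walsh coefficients are $\widehat G(S)=\mathbb E_x[G(x)x^S]$. For a subspace $W$, $P_W$ is the orthogonal projection and $P_W^\perp=I-P_W$. For subspaces of equal dimension, $\|\sin_\Theta(W,V)\|_F=\|P_W^\perp P_V\|_F$.

Sample sizes are at least $3$. Unless stated otherwise, the constants $c,C>0$ depend **only on $\ell$ and $\epsilon$**.

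## 2 Related work

**AGOP and iterative kernel methods.** RFM was introduced in [2], and its linear version is analyzed in [3, 4]. Iterative refinement of a gradient-based metric also appears in [5]. Superlinear convergence of reweighted least squares for matrices is proved in [6]. Our model and our question come from [1].

**Learning low-rank polynomials.** For Gaussian inputs and fixed rank, Chen and Meka [7] obtain nearly linear sample complexity. Robust algorithms for Gaussian and log-concave inputs appear in [8, 9]. For these continuous designs a polynomial is determined by its values, so the extension problem does not arise.

**Missing diagonals.** For quadratic forms, our problem is to separate a low-rank matrix from a diagonal one. Saunderson et al. [10] found the sharp leverage bound $1/2$ for a convex method in the positive semidefinite case. A similar condition governs Bernoulli phase retrieval [11].

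The closest higher-order result is due to Schramm and Weitz [12]. They complete an incoherent symmetric tensor from its multilinear entries, one matrix slice at a time, under a sufficient leverage bound of order $1/\ell$. We borrow the passage through slices. The exact threshold, the stability bound free of $d$ and $r$, and the regression guarantees are new.

**Tools.** Our coordinates are Appell coefficients [13]. Turning an identifiability proof into a moment relaxation is a standard strategy [14]. Our rank constraint combines balanced unfoldings [15] with the Schmidt-number criterion of [16]. We exploit the known design as in [17], and use flat limits of kernels of the kind studied in [18].

## 3 Main Results

### 3.1 Model and the coherence threshold

For $G\in\mathcal P$, define its central subspace and population AGOP by
$$V(G)=\mathrm{span}\{\nabla G(x):x\in\mathbb R^d\},\qquad M(G)=\mathbb E_x[\nabla G\,\nabla G^\top].$$
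The rank of $G$ is $\dim V(G)$.

**Definition 1 (Leverage).** For a subspace $W$, set $\mathrm{lev}(W)=\max_i|P_We_i|^2$. Equivalently, this is the least $q\ge0$ such that $v_i^2\le q|v|^2$ for all $v\in W$ and all $i$. Set $\mathrm{lev}(G)=\mathrm{lev}(V(G))$.

In the notation of [1], $\mathrm{lev}(\mathrm{row}(U))=r\mu(U)/d$.

**Assumption 1.** The target $f^*\in\mathcal P$ is nonconstant, and $\mathrm{lev}(f^*)\le(1-\epsilon)/\ell$ for some $\epsilon\in(0,1)$.

Write $V=V(f^*)$ and $r=\dim V$.

**Theorem 1 (Sharp threshold).**

*(a) Under Assumption 1, every $g\in\mathcal P$ with $\mathrm{lev}(g)\le1/\ell$ satisfies*
$$\|\nabla g-\nabla f^*\|\le C\|g-f^*\|.\tag{1}$$
*If such a $g$ equals $f^*$ on $\mathbb H^d$, then it equals $f^*$ on $\mathbb R^d$. Moreover, $M(f^*)$ has range $V$.*

*(b) For every $1\le r\le d/\ell$, there are two polynomials in $\mathcal P$ of rank $r$ and leverage $1/\ell$ that agree on $\mathbb H^d$, although every principal angle between their central subspaces has cosine at most $1/\ell$.*

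The proof is in Appendix B. Sharpness refers to the class of all links; particular targets may remain recoverable above the threshold.

Larger alphabets move the threshold as follows. The proof is in Appendix C.

**Theorem 2 (Larger alphabets).** *Let $\nu$ be supported on exactly $a$ points, where $2\le a\le\ell$, and put $k=\lfloor\ell/(a-1)\rfloor$. If $f^*,g\in\mathcal P$ have leverage at most $(1-\epsilon)/k$, then (1) holds in $L_2(\nu^{\otimes d})$ with $C=C(\ell,\epsilon,\nu)$. If the support is equally spaced and $d\ge\ell$, the central subspace is not identifiable at leverage $1/k$.*

### 3.2 Subspace recovery by a convex program

We return to the hypercube and observe independent samples
$$x^{(i)}\sim\mathrm{Unif}(\mathbb H^d),\qquad y_i=f^*(x^{(i)})+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2),$$
with noise independent of the inputs. The rank $r$ is known. Set
$$\kappa=\lambda_r(M(f^*))>0,\qquad s^2=\|f^*\|^2+\sigma^2,\qquad N=r^{\lfloor\ell/2\rfloor}d^{\lceil\ell/2\rceil}.$$
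We measure the error of an $r$-dimensional subspace $W$ by
$$\vartheta(W):=\kappa^{-1/2}\|P_W^\perp\nabla f^*\|\ \ge\ \|\sin_\Theta(W,V)\|_F .$$
Let $\mathrm{top}(G)$ denote a leading $r$-dimensional eigenspace of $M(G)$. It can be computed from the coefficients of $G$.

The polynomials of small leverage do not form a convex set. We relax the constraint by allowing random polynomials, whose expectation we denote by $\mathbf E$.

**Definition 2 (Flatness).** A square-integrable random element $F$ of $\mathcal P$ is *flat* if, for every linear functional $L$ on $\mathcal P$ and every $i$,
$$\mathbf E(L\partial_iF)^2\le\frac1\ell\sum_{j=1}^d\mathbf E(L\partial_jF)^2.\tag{2}$$

A deterministic $g$ with $\mathrm{lev}(g)\le1/\ell$ is flat, because $(L\partial_jg)_j\in V(g)$.

For $0\le t\le\ell$, let $Z_t(G)=\mathbb E_x\nabla^tG$, and let $\mathsf Z_t(G)$ be its unfolding into a $d^{\lfloor t/2\rfloor}\times d^{\lceil t/2\rceil}$ matrix. With $R=r^{\lfloor\ell/2\rfloor}$, we also impose
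$$\mathbf E\langle\mathsf Z_t(F),Y\rangle^2\le R\,\mathbf E\|\mathsf Z_t(F)Y^\top\|_F^2\qquad\text{for all }t\text{ and all matrices }Y.\tag{3}$$
The target satisfies (3), since $\mathsf Z_t(f^*)$ has rank at most $R$.

For $\phi:\mathbb H^d\to\mathbb R$, define
$$\mathsf{Ext}(\phi)=\mathbf EF,\qquad\text{where }F\text{ minimizes }\mathbf E\|F-\phi\|^2\text{ subject to (2) and (3).}\tag{4}$$

This is a semidefinite program of size $d^{O(\ell)}$. Its variables are the mean $z$ and the second-moment matrix $\mathcal X$ of the coefficients of $F$. Every pair with $\mathcal X\succeq zz^\top$ is realized by a Gaussian polynomial. The objective is affine, and (2) and (3) are finitely many linear matrix inequalities. The program does not use $\epsilon$. As usual, we ignore numerical precision.

Starting from $G_0=0$, use a fresh batch of $m$ samples at each step and set
$$G_j=\mathsf{Ext}\Big(G_{j-1}+\frac1m\sum_{i=1}^m\big(y_i-G_{j-1}(x^{(i)})\big)\sum_{|S|\le\ell}(x^{(i)})^Sx^S\Big).\tag{5}$$

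**Theorem 3 (Recovery up to the threshold).** *Suppose Assumption 1 holds.*

*(a) For every $\phi$, the minimum in (4) is attained, and $G=\mathsf{Ext}(\phi)$ satisfies*
$$\|\nabla G-\nabla f^*\|+\sqrt\kappa\,\vartheta(\mathrm{top}(G))\le C\|\phi-f^*\|.$$

*(b) If $m\ge CN\log^{\ell+1}m$, then for every $j\ge1$,*
$$\mathbb E\Big[\|G_j-f^*\|^2+\|\nabla G_j-\nabla f^*\|^2+\kappa\,\vartheta(\mathrm{top}(G_j))^2\Big]\le C\Big(2^{-j}\|f^*\|^2+\frac{\sigma^2N\log d}{m}\Big).$$

The proof is in Appendix D. Part (a) converts any accurate predictor, including KRR, into an accurate subspace estimate without further data.

For fixed rank, part (b) needs about $d^{\lceil\ell/2\rceil}$ samples, whereas prediction by KRR needs $d^\ell$. For $r\asymp d$, the batch size is optimal up to logarithms for recovering $f^*$, since the polynomials on $V$ alone form a space of dimension $\binom{r+\ell}{\ell}\asymp N$.

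## 4 Implications for feature learning

For a metric $A\succ0$, let $\|\cdot\|_A$ be the RKHS norm of the kernel $(1+x^\top Ax')^\ell$. Write $\mathrm{KRR}(A,\lambda)$ for the minimizer of the mean squared training error plus $\lambda\|G\|_A^2$. Given an $r$-dimensional subspace $W$, a *projected RFM step* is:

- **Step 1 (KRR).** On a fresh batch, compute $\hat f=\lim_{\eta\downarrow0}\mathrm{KRR}(P_W+\eta P_W^\perp,\eta^{3/2})$.
- **Step 2 (metric update).** Set $W^+=\mathrm{top}(\hat f)$.

Compared with the update in [1], this uses fresh data, the leading projector of the population AGOP, and a vanishing safeguard $\eta$. The limit in Step 1 is a linear least-squares fit.

**Theorem 4 (Quadratic convergence).** *Suppose Assumption 1 holds, $\vartheta(W)\le c$, and the batch size satisfies $m\ge C(1+\sigma^2/\kappa)r^{2\ell-3}d$. With probability at least $1-C/m-2e^{-d}$, the limit in Step 1 exists and*
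$$\vartheta(W^+)\le C\vartheta(W)^2+C\sigma\sqrt{\frac{rd}{\kappa m}}.$$

The proof is in Appendix E. The bound contains no bias term from coherence.

To obtain a complete estimator from $n$ samples, spend $\lfloor n/2\rfloor$ of them on an initial subspace $W_0$. Then take $J=\lceil\log_2\log_2n\rceil$ projected steps, with batch sizes $m_j=\lfloor2^{j-J-2}n\rfloor$.

Let $f^*_{\le p}=\sum_{|S|\le p}\widehat{f^*}(S)x^S$ and $\kappa_p=\lambda_r(M(f^*_{\le p}))$. Here $M(f^*_{\le p})$ is the matrix $M_{\le p}$ of [1].

**Corollary 5 (Optimal recovery).** *Suppose Assumption 1 holds and $n\le e^d$. Use either of the following starts.*

*(a) Convex start: $W_0=\mathrm{top}(G_1)$, where*
$$n\ge C(1+s^2/\kappa)(N+r^{2\ell-3}d)\log^{\ell+1}n.$$

*(b) Isotropic start: $W_0=\mathrm{top}\big(\lim_{\eta\downarrow0}\mathrm{KRR}(\eta I,\eta^{p+1/2})\big)$, where $1\le p\le\ell$, $\kappa_p>0$, and*
$$\mathrm{lev}(f^*)\le c\,\frac{\kappa_p^2}{s^4},\qquad n\ge C\,\frac{s^4}{\kappa_p^2}\,(d^p+r^{2\ell-3}d)\log n.$$

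*Then, with probability at least $1-C/\log n$,*
$$\|\sin_\Theta(W_J,V)\|_F\le C\sigma\sqrt{\frac{rd}{\kappa n}}+\frac1n.$$

For a fixed link satisfying the nondegeneracy condition of [1], their Lemma 1 bounds $\kappa_p$ below once the leverage is small. Start (b) therefore keeps their sample regime $n=d^{p+\delta}$, allows $\mu(U)$ as large as a constant times $d$, and uses only KRR and AGOP.

The rate cannot be improved.

**Proposition 6 (Lower bound).** *Let $\sigma,\kappa>0$, $r\le d/(4\ell)$ and $n\ge\sigma^2d/\kappa$. For every estimator $\widehat W$, there is a rank-$r$ target with leverage at most $1/(2\ell)$ and $\lambda_r(M(f^*))=\kappa$ for which*
$$\mathbb E\|\sin_\Theta(\widehat W,V)\|_F\ge c\,\sigma\sqrt{rd/(\kappa n)}.$$

The update of [1] itself, with reused data, the full empirical AGOP $\widehat M$ and trace normalization, also converges locally up to the threshold. It needs more samples and a closer start. In the next statement and its proof, constants may also depend on $r$ and on upper bounds for $s$ and $1/\kappa$.

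**Proposition 7 (Unprojected RFM).** *Suppose Assumption 1 holds. There is a constant $\gamma>0$ such that the following holds for $d\ge1/\gamma$ and $n\ge Cd^\ell\log d$. On a single sample of size $n$, iterate*
$$\eta_j=\max\Big\{\frac{2^{-j}}d,\frac{\sigma^2d}{\gamma n}\Big\},\qquad \hat f_{j+1}=\mathrm{KRR}\Big(\frac{\widehat M(\hat f_j)+\eta_jI}{\mathrm{tr}(\widehat M(\hat f_j)+\eta_jI)},\ \gamma\eta_j\Big).$$
*With probability at least $1-C/d$, every start $\hat f_0\in\mathcal P$ with $\|\nabla\hat f_0-\nabla f^*\|^2\le1/(2d)$ yields $\|\nabla\hat f_j-\nabla f^*\|^2\le\eta_j/2$ for all $j$.*

These three results are proved in Appendices F–H.

## 5 Conclusion

On the hypercube, leverage $1/\ell$ separates non-identifiability from stable, polynomial-time recovery of the central subspace, at every rank. Below this value, the bias of a single AGOP can be removed.

Two questions remain. We do not know whether RFM converges from an isotropic start all the way to the threshold; in that range our global guarantee uses the convex program. We also do not claim that the batch size $N$ is optimal for fixed rank.

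# Appendix

## A Preliminaries

### A.1 Appell coordinates

The map $G\mapsto(Z_0(G),\dots,Z_\ell(G))$ is triangular with respect to degree. It is therefore a linear bijection from $\mathcal P$ onto tuples of symmetric tensors. Define
$$\|G\|_\star^2=\sum_{t=0}^\ell\|Z_t(G)\|_F^2 .$$
The tensor $Z_t(\partial_wG)$ is the contraction of $Z_{t+1}(G)$ with $w$. In particular, $V(G)\subseteq W$ if and only if $Z_t(G)\in W^{\otimes t}$ for all $t\ge1$.

For $|S|=t$, let $Z_t(G)_S$ be the entry indexed by any ordering of $S$. Let $Z_t^{\rm rep}$ retain only the entries with a repeated index.

**Lemma 8.** *For $G\in\mathcal P$ and $0\le t\le\ell$,*
$$\|\nabla^tG\|\le C\|G\|_\star,\tag{6}$$
$$\sum_{|S|=t}\big(\widehat G(S)-Z_t(G)_S\big)^2\le C\sum_{u>t}\|Z_u^{\rm rep}(G)\|_F^2.\tag{7}$$

*Proof.* Write $\tanh z=\sum_{j\ge1}c_jz^j$, so that $c_1=1$, and put $c_\alpha=\prod_{i:\alpha_i>0}c_{\alpha_i}$. For $G=e^{\langle w,x\rangle}$ we have
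$$\widehat G(S)=\mathbb E_xG\cdot\prod_{i\in S}\tanh w_i,\qquad \mathbb E_x\partial^\alpha G=w^\alpha\,\mathbb E_xG.$$
Comparing Taylor coefficients in $w$ gives, for every polynomial $G$,
$$\widehat G(S)=\sum_{\alpha:\ \mathrm{supp}\,\alpha=S}c_\alpha\,\mathbb E_x\partial^\alpha G.\tag{8}$$
For $G\in\mathcal P$, each sum has at most $2^\ell$ nonzero terms, and each $\alpha$ occurs for only one $S$. Cauchy–Schwarz and Parseval give (7), and also (6) for $t=0$. Applying the latter to all derivatives of order $t$ and summing proves (6). ∎

Identity (8) contains no sum over coordinates outside $S$. This is why no power of $d$ or $r$ enters our constants.

### A.2 Eigenspace perturbation

Define $\Gamma_G:L_2(\mathbb H^d)\to\mathbb R^d$ by $\Gamma_G\psi=\mathbb E_x[\psi\nabla G]$. Then $\Gamma_G\Gamma_G^*=M(G)$ and $\|\Gamma_G\|_F=\|\nabla G\|$.

**Lemma 9.** *Let $M(f)$ have rank $r$ and least positive eigenvalue $\kappa$. Let $\Pi$ project onto the row space of $\Gamma_f$, and let $W=\mathrm{top}(f+\Delta)$. Then*
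$$\|P_W^\perp\nabla f\|\le\min\Big\{2\|\nabla\Delta\|,\ \ \|\Gamma_\Delta\Pi\|_F+\frac{2\|\nabla\Delta\|^2}{\sqrt\kappa}\Big\}.$$

*Proof.* Put $B=P_W^\perp\Gamma_{f+\Delta}$. By Eckart–Young, $\|B\|_F\le\|\nabla\Delta\|$. The identity $P_W^\perp\Gamma_f=(B-P_W^\perp\Gamma_\Delta)\Pi$ gives the first bound.

Let $\widehat\Pi$ project onto the right singular vectors of $\Gamma_{f+\Delta}$ corresponding to $W$. Then $B=\Gamma_{f+\Delta}(I-\widehat\Pi)$, and hence
$$\sqrt\kappa\,\|\Pi(I-\widehat\Pi)\|_{\rm op}\le\|\Gamma_f(I-\widehat\Pi)\|_F\le2\|\nabla\Delta\|.$$
Since $B\Pi=B(I-\widehat\Pi)\Pi$, the second bound follows. ∎

### A.3 Probabilistic tools

We write $\|\cdot\|_{\rm emp}$ for the empirical $L_2$ norm and use four standard facts.

**(F1)** For $G\in\mathcal P$ and $q\ge2$, we have $\|G\|_{L_q}\le(q-1)^{\ell/2}\|G\|$ [19].

**(F2)** Let $\mathcal T\subseteq\mathcal P$ be a fixed subspace and $m\ge C\dim\mathcal T$. With probability at least $1-2e^{-cm}$, all $G\in\mathcal T$ satisfy $\|G\|_{\rm emp}^2\ge\frac12\|G\|^2$. This is the lower-tail theorem of [20], whose fourth-moment hypothesis is (F1).

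**(F3)** For independent centered random $d_1\times d_2$ matrices $S_i$, put
$$v=\max\Big\{\Big\|\sum\mathbb ES_iS_i^\top\Big\|_{\rm op},\Big\|\sum\mathbb ES_i^\top S_i\Big\|_{\rm op}\Big\}.$$
Then, by [21],
$$\mathbb E\Big\|\sum S_i\Big\|_{\rm op}^2\le Cv\log(d_1+d_2)+C\log^2(d_1+d_2)\,\mathbb E\max_i\|S_i\|_{\rm op}^2.$$

**(F4)** Suppose a centered Gaussian vector has covariance of norm at most $v$ and rank at most $D$. Its squared norm is at most $5vD$ with probability at least $1-e^{-D}$.

## B Proof of Theorem 1

### B.1 One matrix slice

**Lemma 10.** *Let $W,W'$ have leverage at most $(1-\epsilon)/\ell$. Let $H$ be a random symmetric matrix satisfying one of the following.*

*(i) $H=T'-T$, where $T$ is deterministic and symmetric with range in $W$, and $\mathbf E(T'w)_i^2\le\ell^{-1}\mathbf E|T'w|^2$ for all $w$ and $i$.*

*(ii) $P_W^\perp HP_{W'}^\perp=0$.*

*Then, for every $S\subset[d]$ with $|S|\le\ell-2$,*
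$$\sum_{i\notin S}\mathbf EH_{ii}^2\le\frac{72}{\epsilon^2}\sum_{\substack{j,j'\notin S\\ j\ne j'}}\mathbf EH_{jj'}^2.$$

*Proof.* Every $v\in W$ satisfies $|v_{S^c}|^2\ge(2/\ell)|v|^2$. The restriction of $W$ to $S^c$ therefore has leverage at most $(1-\epsilon)/2$. Let $Q$ project onto its orthogonal complement in $\mathbb R^{S^c}$. Then
$$Q_{ii}\ge(1+\epsilon)/2,$$
and the columns of $Q$, padded with zeros, lie in $W^\perp$. Define $Q'$ from $W'$ in the same way. Write $H_{S^c,S^c}=D+O$, where $D$ is diagonal and $O$ has zero diagonal.

*Case (i).* Summing the hypothesis over $i\in S$ gives $\mathbf E|(T'w)_{S^c}|^2\ge(2/\ell)\mathbf E|T'w|^2$. Hence
$$\mathbf E(T'w)_i^2\le\tfrac12\mathbf E|(T'w)_{S^c}|^2.$$
Apply this with $w$ the padded $i$th column of $Q$. Since $Tw=0$, the vector $(T'w)_{S^c}$ is the $i$th column of $X=(D+O)Q$. Summing over $i\notin S$ yields
$$\mathbf E|\mathrm{diag}\,X|^2\le\tfrac12\mathbf E\|X\|_F^2.$$
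In contrast, $DQ$ has more than half of its mass on the diagonal:
$$|\mathrm{diag}(DQ)|^2=\sum_iD_{ii}^2Q_{ii}^2\ge\frac{1+\epsilon}2\sum_iD_{ii}^2Q_{ii}=\frac{1+\epsilon}2\|DQ\|_F^2.$$
Put $\alpha^2=\mathbf E\|DQ\|_F^2$ and $\beta^2=\mathbf E\|O\|_F^2$. The triangle inequality gives
$$\sqrt{(1+\epsilon)/2}\;\alpha-\beta\le(\alpha+\beta)/\sqrt2 .$$
Thus $\alpha\le6\beta/\epsilon$, and $\mathbf E\|D\|_F^2\le2\alpha^2\le72\beta^2/\epsilon^2$.

*Case (ii).* Here $Q(D+O)Q'=0$. Therefore
$$\|O\|_F^2\ge\|QDQ'\|_F^2=\sum_iD_{ii}^2(Q_{ii}+Q'_{ii}-1)+\|(I-Q)D(I-Q')\|_F^2\ge\epsilon\|D\|_F^2.\qquad∎$$

### B.2 From slices to polynomials

For a subspace $W$, define
$$\mathcal T_W=\{G\in\mathcal P:\ \partial_w\partial_{w'}G\equiv0\ \text{ for all }w,w'\perp W\}.$$

**Proposition 11.** *Suppose that either*

*(i) $\Delta=F-f$, where $F$ is flat and $f\in\mathcal P$ is deterministic with $\mathrm{lev}(f)\le(1-\epsilon)/\ell$; or*

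*(ii) $\Delta\in\mathcal T_W$, where $\mathrm{lev}(W)\le(1-\epsilon)/\ell$.*

*Then $\mathbf E\|\Delta\|_\star^2\le C\,\mathbf E\|\Delta\|^2$.*

*Proof.* Fix $2\le t\le\ell$ and put $Z=Z_t(\Delta)$. For $J\in[d]^{t-2}$, the slice $H=(Z_{jj'J})_{j,j'}$ satisfies the corresponding hypothesis of Lemma 10. In case (i), this follows from (2) with the functional $L=\mathbb E_x\partial_w\partial_J$.

Let $\#I$ denote the number of distinct indices in a tuple $I$, and set
$$E_k=\sum_{I\in[d]^t:\ \#I\ge k}\mathbf EZ_I^2.$$
If $\#I=k<t$, then $I$ contains a repeated index. By symmetry,
$$E_k-E_{k+1}\le\binom t2\sum_J\ \sum_{i:\ \#(i,i,J)=k}\mathbf EZ_{iiJ}^2.$$
Fix $J$, and split the inner sum into two kinds of terms.

- Terms with $i\notin J$ occur only if $\#J=k-1$. Bound all of them at once by Lemma 10, with $S$ the set of indices in $J$. Every entry on the right has $k+1$ distinct indices.
- Terms with $i\in J$ occur only if $\#J=k$, and there are at most $t-2$ of them. Bound each by Lemma 10, with $S$ the set of indices in $J$ other than $i$. Of two distinct indices outside $S$, at least one lies outside $J$. So every entry on the right has at least $k+1$ distinct indices.

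Summing over $J$ gives $E_k\le CE_{k+1}$. Hence
$$\mathbf E\|Z_t(\Delta)\|_F^2=E_1\le CE_t\le C\sum_{|S|=t}\mathbf EZ_t(\Delta)_S^2 .$$
The resulting inequality is trivial for $t\le1$. Combining it with (7),
$$\mathbf E\|Z_t(\Delta)\|_F^2\le C\,\mathbf E\|\Delta\|^2+C\sum_{u>t}\mathbf E\|Z_u(\Delta)\|_F^2 .$$
Downward induction from $t=\ell$ completes the proof. ∎

### B.3 Completing the proof

*Part (a).* Proposition 11(i) with $F=g$ gives $\|g-f^*\|_\star\le C\|g-f^*\|$. This proves uniqueness, and (1) follows from (6).

For any $w$, we have $V(\partial_wf^*)\subseteq V$. Taking $F=0$ therefore gives
$$\|f^*\|_\star\le C\|f^*\|,\qquad\|\partial_wf^*\|_\star\le C\|\partial_wf^*\|.\tag{9}$$
So $w^\top M(f^*)w=0$ holds exactly when $\partial_wf^*\equiv0$, that is, when $w\perp V$.

*Part (b).* On $\mathbb H^\ell$, the parity $x_1\cdots x_\ell$ is a function of $\sum_ix_i$, which takes $\ell+1$ values. It therefore equals $h_0(\sum_ix_i)$ for a polynomial $h_0$, necessarily of degree exactly $\ell$. For every sign vector $\omega$,
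$$h_0\Big(\sum_ix_i\Big)=\Big(\prod_i\omega_i\Big)h_0\Big(\sum_i\omega_ix_i\Big)\qquad\text{on }\mathbb H^\ell.$$
Choose $\omega$ with $|\sum_i\omega_i|\le1$, and sum each side over $r$ disjoint blocks of $\ell$ coordinates. Since $h_0'$ is nonconstant, the two central subspaces are spanned by the block copies of $\mathbf 1/\sqrt\ell$ and of $\omega/\sqrt\ell$, respectively. They have the stated leverage and angles. ∎

## C Proof of Theorem 2

In this section, averages and the tensors $Z_t$ refer to $\nu^{\otimes d}$, and constants may depend on $\nu$.

*Coordinates.* Define polynomials $p_j$ by $\sum_jp_j(x)z^j=e^{zx}/\mathbb E_\nu e^{zX}$. Each $p_j$ has degree $j$, and has mean zero for $j\ge1$. As in Lemma 8, comparing Taylor coefficients gives
$$G=\sum_\alpha(\mathbb E_x\partial^\alpha G)\,p_\alpha,\qquad p_\alpha=\prod_ip_{\alpha_i}(x_i).$$
Terms with different supports are orthogonal, so (6) holds.

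Call $\alpha$ *reduced* if all $\alpha_i<a$. For reduced $\alpha$, let $\psi_\alpha$ be the corresponding product of orthonormal polynomials of $\nu$. Then $\langle p_\beta,\psi_\alpha\rangle$ vanishes unless $\beta\ge\alpha$ and the supports agree, and $|\langle p_\alpha,\psi_\alpha\rangle|\ge c$. By Bessel's inequality, the reduced entries of $Z_t(G)$ have total squared mass at most
$$C\|G\|^2+C\sum_{u>t}\|Z_u(G)\|_F^2.$$
It thus suffices to bound $Z=Z_t(g-f^*)$ by its reduced entries.

*Slices.* Each slice $H$ of $Z$ satisfies $P_{V(g)}^\perp HP_{V(f^*)}^\perp=0$. After deleting a set $S$ with $|S|<k$, both subspaces have leverage at most $(1-\epsilon)/(k-|S|)$. This gives two bounds.

- (A) If $|S|\le k-2$, the proof of Lemma 10(ii) bounds the diagonal of $H_{S^c,S^c}$ by its off-diagonal part.
- (B) If $|S|\le k-1$ and $i\notin S$, write $H_{S^c,S^c}=H_{ii}e_ie_i^\top+O$. Since $Q_{ii},Q'_{ii}\ge\epsilon$, the relation $QH_{S^c,S^c}Q'=0$ gives $\epsilon|H_{ii}|\le\|O\|_F$.

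*Induction.* Define the excess of a tuple with multiplicities $\alpha_i$ as $\sum_i(\alpha_i-a+1)_+$. Reduced tuples are those of excess zero. Any other tuple is a permutation of some $(i,i,J)$ in which $i$ occurs at least $a-2$ times in $J$.

Fix $J$. Let $S_0$ be the set of indices occurring at least $a-1$ times in $J$, and $S_1$ the set of those occurring exactly $a-2$ times. Then
$$(a-1)|S_0|+(a-2)|S_1|\le\ell-2.$$

- For $i\in S_0$, use (B) with $S=S_0\setminus\{i\}$. This is allowed because $|S_0|\le k$.
- If $S_1=\{i\}$, use (B) with $S=S_0$. Here $|S_0|\le k-1$.
- If $|S_1|\ge2$, treat all $i\in S_1$ together using (A) with $S=S_0$. Here $|S_0|\le k-2$.

In each case, every entry on the right has smaller excess than $(i,i,J)$. At most $\ell$ bounds are used for each $J$. Summing over $J$ and inducting on the excess, as in Proposition 11, proves (1).

*Sharpness.* After an affine change of variable, the support is $\{0,\dots,a-1\}$. If $k\ge2$, then $(-1)^{x_1+\dots+x_k}$ is a function of either of the sums $\pm x_1+x_2+\dots+x_k$. Each sum takes $k(a-1)+1\le\ell+1$ values, so interpolation gives two representations of leverage $1/k$ with different subspaces. If $k=1$, use $\prod_{j<a}(x_1-j)$ and $\prod_{j<a}(x_2-j)$, which both vanish on the support. ∎

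## D Proof of Theorem 3

Proposition 11(i) with $f=0$ shows that the objective of (4) has compact sublevel sets in the feasible moment variables. Since $f^*$ is feasible, a minimizer $F$ exists.

Put $G=\mathbf EF$ and $\delta^2=\mathbf E\|F-f^*\|_\star^2$. By Jensen's inequality, $\|G-f^*\|_\star\le\delta$. Expanding $\mathbf E\|F-\phi\|^2\le\|f^*-\phi\|^2$ and applying Proposition 11(i) gives
$$\delta^2\le C\,\mathbf E\|F-f^*\|^2\le2C\langle G-f^*,\phi-f^*\rangle.\tag{10}$$

*Part (a).* By (6) and (10), $\delta\le C\|\phi-f^*\|$. The claim follows from (6) and Lemma 9.

*Part (b).* We first use the rank constraint. Let $\Delta_t=\mathsf Z_t(F-f^*)$, and let $\Pi_t$ project onto the row space of $\mathsf Z_t(f^*)$, which has dimension at most $R$. For any matrix $Y$,
$$\langle\Delta_t,Y\rangle=\langle\Delta_t\Pi_t,Y\rangle+\langle\mathsf Z_t(F),Y(I-\Pi_t)\rangle.$$
The first term is at most $\sqrt R\|\Delta_t\|_F\|Y\|_{\rm op}$ in absolute value. By (3), the second has second moment at most $R\,\mathbf E\|\Delta_t(I-\Pi_t)Y^\top\|_F^2$. Therefore
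$$|\langle\mathsf Z_t(G-f^*),Y\rangle|\le2\sqrt R\,\delta\,\|Y\|_{\rm op}.\tag{11}$$

By (8), there are symmetric tensors $Y_t(x)$, with entries bounded by $C$, such that
$$\Delta(x)=\sum_t\langle Z_t(\Delta),Y_t(x)\rangle\qquad(\Delta\in\mathcal P,\ x\in\mathbb H^d).$$
For any tensor $B$, the function $\langle B,Y_t(x)\rangle$ is the polynomial whose only nonzero coordinate is $Z_t=\mathrm{Sym}(B)$. Hence (6) and (F1) give
$$\|\langle B,Y_t\rangle\|_{L_4}\le C\|B\|_F.\tag{12}$$

Now condition on $G_{j-1}$, and let $\phi$ be the argument of $\mathsf{Ext}$ in (5). Set $\rho=y-G_{j-1}(x)$ and $\tau^2=\mathbb E\rho^2=\sigma^2+\|G_{j-1}-f^*\|^2$. Let $\mathsf Y_t$ be the unfolding of $Y_t$. For every $\Delta\in\mathcal P$,
$$\langle\Delta,\phi-f^*\rangle=\sum_t\langle\mathsf Z_t(\Delta),\Xi_t\rangle,\qquad \Xi_t=\frac1m\sum_i\rho_i\mathsf Y_t(x^{(i)})-\mathbb E[\rho\,\mathsf Y_t(x)].$$
Thus (10) and (11) give $\delta\le C\sqrt R\max_t\|\Xi_t\|_{\rm op}$.

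For a unit vector $u$, summing over the columns of $\mathsf Y_t$ and using (12) gives
$$\mathbb E\big[\rho^2|\mathsf Y_t^\top u|^2\big]\le\sum_{J}\|\rho\|_{L_4}^2\|\langle u\otimes e_J,Y_t\rangle\|_{L_4}^2\le C\tau^2d^{\lceil\ell/2\rceil}.$$
The same bound holds for the transpose. Also $\|\mathsf Y_t\|_{\rm op}^2\le Cd^\ell$, and (F1) with $q=2\log m$ gives $\mathbb E\max_i\rho_i^2\le C\tau^2\log^\ell m$. By (F3) and the assumption on $m$,
$$\mathbb E\|\Xi_t\|_{\rm op}^2\le C\tau^2\Big(\frac{d^{\lceil\ell/2\rceil}\log d}{m}+\frac{d^\ell\log^2d\,\log^\ell m}{m^2}\Big)\le C\tau^2\frac{d^{\lceil\ell/2\rceil}\log d}{m}.$$
We conclude that
$$\mathbb E\|G_j-f^*\|_\star^2\le\frac{CN\log d}{m}\big(\sigma^2+\mathbb E\|G_{j-1}-f^*\|^2\big).\tag{13}$$
By (6), this recursion contracts in $\|\cdot\|_\star^2$ by a factor of at most $1/2$ when the constant in the condition on $m$ is large. Iterating it, and applying (9), (6) and Lemma 9, proves (b). ∎

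## E Proof of Theorem 4

Write $\vartheta=\vartheta(W)$, $Q=P_W^\perp$ and $\mathcal T=\mathcal T_W$. Since $\|P_W-P_V\|_{\rm op}\le\vartheta$, choosing $c\le\epsilon/(2\ell)$ ensures $\mathrm{lev}(W)\le(1-\epsilon/2)/\ell$.

Elements of $\mathcal T$ are affine in $Qx$, so $\dim\mathcal T\le Cr^{\ell-1}d$. By Proposition 11(ii) and (F2), with probability at least $1-2e^{-cm}$,
$$c\|G\|_\star^2\le\tfrac12\|G\|^2\le\|G\|_{\rm emp}^2\qquad\text{for all }G\in\mathcal T.\tag{14}$$
We work on this event.

**Step 1: the kernel limit.** Let $G^{[k]}$ be the part of $G$ that is homogeneous of degree $k$ in $Qx$. Monomials in any orthonormal coordinates are orthogonal for $\|\cdot\|_I$, and $\|G\|_A=\|G\circ A^{-1/2}\|_I$. Hence
$$\|G\|_{P_W+\eta Q}^2=\sum_k\eta^{-k}\|G^{[k]}\|_I^2.\tag{15}$$
The KRR penalty is therefore $\sum_k\eta^{3/2-k}\|G^{[k]}\|_I^2$.

Comparison with $G=0$ shows that the parts with $k\ge2$ tend to zero as $\eta\downarrow0$. The penalty of any fixed element of $\mathcal T$ also tends to zero. So the parts with $k\le1$ form a minimizing sequence for the training error over $\mathcal T$. By (14), they converge to the unique least-squares fit over $\mathcal T$, which is thus $\hat f$.

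**Step 2: approximation error.** Expand each $Z_t(f^*)$ according to $\mathbb R^d=W\oplus W^\perp$. Keep the blocks with at most one factor in $W^\perp$, and let $f_W\in\mathcal T$ be the polynomial with these coordinates. Since $Z_t(f^*)\in V^{\otimes t}$ and $\|QP_V\|_{\rm op}\le\vartheta$,
$$\|f^*-f_W\|_\star^2\le C\sum_{t\ge2}\|(Q\otimes Q\otimes I)Z_t(f^*)\|_F^2\le C\vartheta^2\sum_w\|\partial_wf^*\|_\star^2 ,$$
where $w$ ranges over an orthonormal basis of $W^\perp$. By (9), the last sum is at most $C\|Q\nabla f^*\|^2=C\kappa\vartheta^2$. Thus
$$\|f^*-f_W\|_\star\le C\sqrt\kappa\,\vartheta^2.$$

**Step 3: estimation error.** Let $\mathsf L$ denote least squares over $\mathcal T$. Then $\hat f-f^*=\Delta_1+\Delta_2$, where
$$\Delta_1=\mathsf L(f^*-f_W)-(f^*-f_W),\qquad\Delta_2=\mathsf L\xi.$$
By Chebyshev's inequality and (F1), $\|f^*-f_W\|_{\rm emp}\le2\|f^*-f_W\|$ with probability at least $1-C/m$. Since $\mathsf L$ contracts the empirical norm, (14) and Step 2 give $\|\Delta_1\|_\star\le C\sqrt\kappa\,\vartheta^2$.

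Given the inputs, $\Delta_2$ is a centered Gaussian vector in $(\mathcal T,\|\cdot\|)$ with covariance at most $(2\sigma^2/m)I$. Let $\Pi$ be as in Lemma 9 with $f=f^*$. On $\mathcal T$, the linear map $\Delta\mapsto\Gamma_\Delta\Pi$ has rank at most $rd$, and norm at most $C$ by (6) and (14). By (F4), with probability at least $1-2e^{-d}$,
$$\|\nabla\Delta_2\|^2\le\frac{C\sigma^2r^{\ell-1}d}{m},\qquad\|\Gamma_{\Delta_2}\Pi\|_F^2\le\frac{C\sigma^2rd}{m}.$$

**Step 4: the new subspace.** Put $\omega=\sigma\sqrt{rd/(\kappa m)}$. The second bound in Lemma 9 gives
$$\vartheta(W^+)\le C(\vartheta^2+\omega+\vartheta^4+r^{\ell-2}\omega^2).$$
The condition on $m$ implies $r^{\ell-2}\omega\le1$, which completes the proof. ∎

## F Proof of Corollary 5

We first show that $\vartheta(W_0)$ is below any prescribed constant with probability at least $1-C/\log n$.

*Convex start.* This follows from (13) with $G_0=0$, Lemma 9 and Markov's inequality.

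*Isotropic start.* For the metric $\eta I$, monomials are orthogonal and $\|x^\alpha\|_{\eta I}^2\asymp\eta^{-|\alpha|}$. KRR splits each Walsh coefficient among the monomials equal to $x^S$ on the hypercube, in inverse proportion to these squared norms. The share of $x^S$ tends to one, and the penalty is comparable to $\sum_S\eta^{p+1/2-|S|}\widehat G(S)^2$.

As in Step 1 of Appendix E, the limit $\hat f$ is therefore the least-squares fit over $\mathrm{span}\{x^S:|S|\le p\}$, on the event in (F2). For $|S|\le p$, the variable $x^S(y-f^*_{\le p}(x))$ is centered with variance at most $s^2$. The normal equations and Markov's inequality give, with the required probability,
$$\|\nabla\hat f-\nabla f^*_{\le p}\|^2\le p\|\hat f-f^*_{\le p}\|^2\le Cs^2d^p\log n/n.$$

Define $f^\circ$ by $Z_t(f^\circ)=Z_t(f^*)$ for $t\le p$, and $Z_t(f^\circ)=0$ otherwise. Then $V(f^\circ)\subseteq V$. Every fiber of $Z=Z_t(f^*)$ lies in $V$, so $Z_{iiJ}^2\le\mathrm{lev}(f^*)\sum_jZ_{jiJ}^2$. Consequently,
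$$\|Z^{\rm rep}\|_F^2\le C\,\mathrm{lev}(f^*)\|Z\|_F^2.$$
The coordinates of a multilinear polynomial are its Walsh coefficients, with zeros at repeated indices. Hence (7) and (9) give
$$\|f^*_{\le p}-f^\circ\|_\star^2\le C\,\mathrm{lev}(f^*)\,s^2.$$

The hypotheses now imply
$$\|\nabla\hat f-\nabla f^\circ\|+\|\nabla f^*_{\le p}-\nabla f^\circ\|\le c'\kappa_p/s,$$
where $c'$ can be made as small as we wish. Since $\kappa_p\le ps^2$, perturbation of singular values gives $\lambda_r(M(f^\circ))\ge\kappa_p/4$. Thus $M(f^\circ)$ has range $V$, and Lemma 9 yields
$$\|\sin_\Theta(W_0,V)\|_F\le4c'\sqrt{\kappa_p}/s.$$
By (6) and (9), $\|\partial_wf^\circ\|\le C\|\partial_wf^*\|_\star\le C\|\partial_wf^*\|$ for every $w$. So $\kappa\ge c\kappa_p$. Also $\|M(f^*)\|_{\rm op}\le Cs^2$. Together these give $\vartheta(W_0)\le Cc'$.

*Iteration.* Every batch has size $m_j\ge n/(C\log n)$, so it meets the condition of Theorem 4 under either hypothesis. Put $\omega=\sigma\sqrt{rd/(\kappa n)}$ and $a_j=C_1\vartheta(W_j)$ for a large constant $C_1$. As long as $a_{j-1}\le1$, Theorem 4 gives
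$$a_j\le a_{j-1}^2/4+b_j,\qquad b_j=C\,2^{(J-j)/2}\omega\le1/4 .$$
Starting from $a_0\le1/2$ and using $b_{j-1}^2=2b_j^2$, induction yields $a_j\le2^{-2^j}+2b_j\le1$. At $j=J$ this is the claimed bound. Since $n\le e^d$, the failure probabilities sum to at most $C/\log n$. ∎

## G Proof of Proposition 6

Let the rows of $U_0\in\mathbb R^{r\times2\ell r}$ be normalized indicators of disjoint blocks of size $2\ell$. Put $d'=d-2\ell r\ge d/2$.

Let $B$ be uniform among the $r\times d'$ matrices with orthonormal rows, and fix one such matrix $B'$. The function $\langle B,B'\rangle$ is centered and $\sqrt r$-Lipschitz. Concentration on the Stiefel manifold gives $\mathbb P(\langle B,B'\rangle\ge r/2)\le e^{-crd}$. A maximal packing therefore contains at least $e^{crd}$ such matrices with pairwise $\|B-B'\|_F^2\ge r$.

Take $\beta^2=c_1\sigma^2d/(\kappa n)$ with $c_1\le1/(2\ell)$, and define
$$U_B=\big[\sqrt{1-\beta^2}\,U_0,\ \beta B\big],\qquad P_B=U_B^\top U_B,\qquad f_B=\tfrac{\sqrt\kappa}2\big(x^\top P_Bx-r\big).$$
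Then $\mathrm{lev}(f_B)\le1/(2\ell)$ and $M(f_B)=\kappa P_B$. For distinct members of the packing,
$$\beta^2r\le\|P_B-P_{B'}\|_F^2\le16\beta^2r,$$
where the lower bound comes from the off-diagonal blocks.

Since $P_B-P_{B'}$ has trace zero, $\|f_B-f_{B'}\|^2\le\frac\kappa2\|P_B-P_{B'}\|_F^2$. The Kullback–Leibler divergence between the two sample laws is thus at most $4n\kappa\beta^2r/\sigma^2=4c_1rd$. For small $c_1$, Fano's inequality gives an expected error of at least $c\beta\sqrt r$. ∎

## H Proof of Proposition 7

Put $\omega=\sigma\sqrt{d/n}$, $P=P_V$ and $Q=P_V^\perp$. Apply the matrix Chernoff inequality to the Walsh features, and (F4) to the noise. With probability at least $1-C/d$, all $G\in\mathcal P$ and $\Delta\in\mathcal T_V$ satisfy
$$\tfrac12\|G\|^2\le\|G\|_{\rm emp}^2\le2\|G\|^2,\qquad|\langle\xi,G\rangle_{\rm emp}|\le\gamma\|G\|,\qquad|\langle\xi,\Delta\rangle_{\rm emp}|\le C\omega\|\Delta\|.$$
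Here the constant in the sample-size condition is chosen after $\gamma$, and it also ensures $\eta_0=1/d$. The rest of the argument is deterministic, and its constants do not depend on $\gamma$.

Assume the claim at step $j$. Write $\eta=\eta_j$ and $\lambda=\gamma\eta$, so that $\eta\le1/d$ and $\max\{\eta,\omega\}\le\sqrt\lambda$. Since $\widehat M(\hat f_j-f^*)\preceq\eta I$,
$$\tfrac14M(f^*)\preceq\widehat M(\hat f_j)+\eta I\preceq4M(f^*)+3\eta I.$$
The trace of the middle matrix lies between two constants. The normalized metric $A$ therefore satisfies $cP\preceq A\preceq C(P+\eta Q)$.

Enlarging the metric enlarges the kernel, and so decreases the RKHS norm. Put $\hat f=\hat f_{j+1}$ and $b=\|\hat f\|_A$. By (15) with $W=V$,
$$\|\hat f^{[k]}\|_I\le C\eta^{k/2}b,\qquad\|f^*\|_A\le C\|f^*\|_I\le C.$$
For the last inequality, Taylor-expand the derivatives of $f^*$ from $Px$ to $0$, and use (6), (9) and $\mathbb E_x(1+|Px|)^{2\ell}\le C$.

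Decompose $\hat f-f^*=\Delta+G$, where $\Delta\in\mathcal T_V$ and the coordinates of $G$ consist of the blocks with at least two factors in $V^\perp$. Only the parts $\hat f^{[k]}$ with $k\ge2$ contribute to $G$. After two derivatives along $V^\perp$, such a part has degree at most $k-2$ in $Qx$, and $|Qx|\le\sqrt d$. Hence
$$\|G\|_\star\le C\sum_{k\ge2}d^{(k-2)/2}\|\hat f^{[k]}\|_I\le C\eta b.$$

Put $e=\|\hat f-f^*\|$, so that $\|\Delta\|\le e+C\eta b$. Comparing the KRR objective at $\hat f$ and at $f^*$ gives
$$\tfrac12e^2+\lambda b^2\le C\lambda+C\omega(e+\eta b)+C\gamma\eta b\le C\big(\lambda+\sqrt\lambda\,e+\lambda b\big).$$
It follows that $e\le C\sqrt\lambda$ and $b\le C$. By (6) and Proposition 11(ii),
$$\|\nabla\hat f-\nabla f^*\|^2\le C\big(\|\Delta\|^2+\|G\|_\star^2\big)\le C\gamma\eta.$$
For small $\gamma$, this is at most $\eta/4\le\eta_{j+1}/2$, which closes the induction. ∎
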